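# Every Full-Dimensional Target Is a Saddle of the Source-Fixed Transport Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Drifting models train a one-step generator along the gradient flow of an energy that is meant to be smallest at the data. UOT-GF (Shen et al., 2026) uses a debiased entropic cost with one hard and one relaxed marginal. Whether this energy is positive, and whether its flow can collapse from a nondegenerate start, were left open. We settle both questions. For all values of the parameters, every compactly supported target with a density is a saddle of infinite index, and every other stationary state lies on a set of dimension at most $d-1$. Arbitrarily small smooth perturbations of the target collapse. Almost every particle system stops at a distance from the target that neither more particles nor more data can remove. For $d\ge2$ we also classify all pairs of marginal penalties: the energy is nonnegative exactly when the two penalties charge equally for destroying mass. Finally, we find the asymptotic minimum of the energy in high dimension, and give a reweighting that turns source-fixed transport into a convex divergence.

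## 1 Introduction

One-step generative models map noise to data in a single network evaluation. Drifting models obtain such a map by moving generated samples along a velocity field during training (Deng et al., 2026). W-Flow takes this field to be the Wasserstein gradient of the Sinkhorn divergence (Han et al., 2026), which is convex and minimized only at the data (Feydy et al., 2019).

Balanced transport must match the accidental proportions of every batch. Shen et al. (2026) therefore fix one marginal, relax the other, and symmetrize and debias the resulting cost. Their method, UOT-GF, reaches an FID of 1.22 on ImageNet-256. The target is stationary by construction, and they prove convergence to it under additional assumptions on the energy and the trajectory. They leave open whether the energy is positive definite, whether the model keeps covering the target, and whether collapse can occur from a nondegenerate initialization. The question behind all three is whether this flow learns the data distribution.

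We show that the exact flow does not, for any full-dimensional target. Unequal penalties make the two scalings of the target's self-transport non-proportional. Stability would force a quotient of these scalings to multiply a finite-codimensional subspace of the Gaussian kernel space back into that space, and Liouville's theorem rules this out. Our contributions are as follows:

- We determine which pairs of penalties give a divergence, and prove that every full-dimensional target is a saddle of the source-fixed energy (Theorems 1 and 2).
- We prove collapse from smooth initializations and from almost every particle configuration, with no assumption on the trajectory (Theorems 3 and 4).
- We compute the high-dimensional minimum of the energy, together with the mean shift and variance of its minimizers (Theorem 5).
- We construct a source-fixed energy that is positive, convex and stationary at the target (Proposition 2).

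## 2 Preliminary

Let $\mathcal P_c$ be the compactly supported probability measures on $\mathbb R^d$, and $B_R$ the closed ball of radius $R$ about the origin. We write $m_q$ for the mean of $q$, $M_2(q)=\int|x|^2dq$, and $\operatorname{Var}(q)=M_2(q)-|m_q|^2$. The ground cost is $c(x,y)=\frac12|x-y|^2$.

### 2.1 Unbalanced Transport Energies

A *penalty* is either the convex indicator $\iota$ of $\{1\}$ or a strictly convex $\varphi\in C^2((0,\infty))$ with $\varphi(1)=\varphi'(1)=0$. For $\varepsilon,\rho>0$, define

$$\mathcal U(\alpha,\beta)=\inf_{\pi\ge0}\int c\,d\pi+\rho D_{\varphi_1}(\pi_1\|\alpha)+\rho D_{\varphi_2}(\pi_2\|\beta)+\varepsilon\,\mathrm{KL}(\pi\|\alpha\otimes\beta).\tag{1}$$

Here $D_\varphi(\mu\|\alpha)=\int\varphi(d\mu/d\alpha)\,d\alpha$, and KL corresponds to $\varphi(r)=r\log r-r+1$. The energy of Shen et al. (2026) is

$$\mathcal E_p(q)=\tfrac12\big[\mathcal U(q,p)+\mathcal U(p,q)-\mathcal U(q,q)-\mathcal U(p,p)\big].\tag{2}$$

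For $(\iota,\iota)$, these are the balanced cost $\mathrm{OT}_\varepsilon$ and the Sinkhorn divergence $S_\varepsilon$. The *source-fixed* case is $(\iota,\mathrm{KL})$. We put $\tau=\rho/(\rho+\varepsilon)$ and $\lambda=1/(1-\tau)$.

### 2.2 The Drifting Flow

Let $\Phi_q$ be the first variation of $\mathcal E_p$ at $q$. The flow is

$$\dot X_t=-\nabla\Phi_{q_t}(X_t),\qquad X_0=\mathrm{id},\qquad q_t=(X_t)_\#q_0.\tag{3}$$

A measure $q$ is *stationary* if $\nabla\Phi_q=0$ on its support. When $q_0=\frac1n\sum_i\delta_{x_i}$, equation (3) is a system of $n$ particles.

**Definition 1 (Thin and thick).** A set is *thin* if some nonzero real-analytic function on $\mathbb R^d$ vanishes on it, and *thick* otherwise. A measure is thin or thick according to its support.

Thin sets are Lebesgue-null and have Hausdorff dimension at most $d-1$, so every measure with a density is thick. On the line, thin sets are locally finite, and every $p\in\mathcal P_c$ with infinite support is thick.

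## 3 Theoretical analysis

We first study the energy near the target, then the long-time behavior of (3), and finally the global minimum. Proofs are in Appendices C and D.

### 3.1 Positivity and the Second Variation

Séjourné et al. (2019) proved that equal penalties give a divergence. The exact condition is slightly weaker.

**Theorem 1 (Classification).** *Let $d\ge2$ and $\varepsilon,\rho>0$. Then $\mathcal E_p(q)\ge0$ for all $p,q\in\mathcal P_c$ if and only if $\varphi_1=\varphi_2$ on $(0,1]$. In that case $\mathcal E_p(q)=0$ only for $q=p$.*

Thus the prices of creating mass may differ, while the prices of destroying it must agree. This excludes all three symmetrized source-fixed variants of Shen et al.: KL, Pearson and Hellinger. The failure occurs at every thick target.

**Theorem 2 (Saddle of infinite index).** *Let $p\in\mathcal P_c$ be thick and $\varepsilon,\rho>0$. Assume one of the following:*

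- *$(\varphi_1,\varphi_2)=(\iota,\mathrm{KL})$ and $d\ge1$;*
- *$d\ge2$, $\varphi_1\ne\varphi_2$, and each penalty is $\iota$ or real-analytic.*

*Then the quadratic form*

$$\xi\mapsto\frac{d^2}{dt^2}\Big|_{t=0}\mathcal E_p\big((\mathrm{id}+t\xi)_\#p\big)$$

*is negative definite on subspaces of $C_c^\infty(\mathbb R^d;\mathbb R^d)$ of arbitrarily large dimension.*

Since $\Phi_p$ is constant, convexity of $\mathcal E_p$ along mixtures would make $p$ a minimizer. That convexity is one of the sufficient conditions for convergence in Shen et al., and it therefore holds for no thick target.

### 3.2 Long-Time Behavior: Collapse

From now on the penalties are $(\iota,\mathrm{KL})$, with arbitrary $\varepsilon,\rho>0$.

**Proposition 1 (Identifiability).** *For $p,q\in\mathcal P_c$, the field $\nabla\Phi_q$ vanishes identically only if $q=p$. Every stationary $q\ne p$ is thin.*

The only thick stationary state is therefore a saddle, and a trajectory that descends below it must lose dimension.

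**Theorem 3 (Collapse from nondegenerate initializations).** *Let $p\in\mathcal P_c$ be thick.*

*(a) For every $q_0\in\mathcal P_c$, the flow (3) exists for all $t\ge0$ and has bounded second moments. Each weak limit point as $t\to\infty$ is either $p$ or thin.*

*(b) If $\mathcal E_p(q_0)<0$, every limit point is thin and $\mathrm{KL}(p\|q_t)\to\infty$. If $p$ has a density, then also $\mathrm{TV}(p,q_t)\to1$.*

*(c) There is $\xi\in C_c^\infty$ such that (b) applies to $q_0=(\mathrm{id}+s\xi)_\#p$ for all small $s\ne0$. The condition in (b) is weakly open among measures on any fixed ball.*

In particular $\chi^2(p\|q_t)\to\infty$, so the coverage condition of Shen et al. fails from starts arbitrarily close to the target. For particles, no condition on the initial energy is needed. The target used in training may also be the empirical measure of a large sample.

**Theorem 4 (Collapse from almost every initialization).** *Let $p$ be thick and supported in $B_R$. There are $\delta,C>0$, depending only on $p,R,\varepsilon,\rho$, with the following property. Let $p'$ be a probability measure on $B_R$ with $\mathcal W_1(p',p)\le\delta$, and let $n\ge1$. For Lebesgue-almost every initial configuration, the $n$-particle flow of $\mathcal E_{p'}$ converges to a state $q_\infty$ with*

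$$\mathcal W_1(q_\infty,p)\ge2\delta,\qquad M_2(q_\infty)\le C.$$

*For each $L>0$, the following hold uniformly in $n$, in $p'$ and in these initial configurations.*

*(a) The volume of the $r$-neighborhood of $\operatorname{supp}q_\infty\cap B_L$ tends to zero as $r\to0$.*

*(b) If $d=1$, the number of distinct final positions in $[-L,L]$ is bounded.*

On the line, for example, 99% of the particles merge into at most $N$ points. The number $N$ depends neither on the number of particles nor on the size of the training set.

### 3.3 The Minimum in High Dimension

Theorem 2 does not say how negative the energy becomes. In high dimension its minimum is of order $-\varepsilon d$. Put $\kappa=\frac12\log\frac43$.

**Theorem 5 (Universal minimizers).** *(a) If $\lambda<\kappa d$, then for every $p\in\mathcal P_c$,*

$$\inf_{q\in\mathcal P_c}\mathcal E_p(q)\le\frac{\operatorname{Var}(p)}2-\frac\varepsilon2\Big[\frac{\kappa d}2-\lambda\log\frac{e\kappa d}{\lambda}-\sqrt{\frac{\kappa d}3}-\frac{\log d}2\Big].$$

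*(b) Let $d\to\infty$, with $p,\varepsilon,\tau$ allowed to depend on $d$. Suppose that $(1-\tau)d\to\infty$ and that $p$ is supported within distance $o(\sqrt{\varepsilon d})$ of its mean. Then*

$$\inf_q\mathcal E_p(q)=-\Big(\tfrac18\log\tfrac43+o(1)\Big)\varepsilon d.$$

*Every $q$ whose energy is within $o(\varepsilon d)$ of the infimum satisfies*

$$|m_q-m_p|^2=\Big(\tfrac14\log\tfrac43+o(1)\Big)\varepsilon d,\qquad\operatorname{Var}(q)=\Big(\tfrac23+o(1)\Big)\varepsilon d.$$

These constants depend on neither the data nor $\tau$. Part (b) covers data with bounded coordinates when $\tau$ is fixed and $\varepsilon$ is proportional to $d$. The latent-space diagnostics of Shen et al. use $d=4096$, $\tau=0.985$ and $\varepsilon=204.8$. At these values the bracket in (a) exceeds $64$, so a target with unit variance per coordinate has $\inf\mathcal E_p<-4500$.

## 4 Implementation

Shen et al. debias with the asymmetric cost in order to make the target stationary. Stationarity and positivity can be obtained together by reweighting the target instead.

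Let $a_q$ be the balanced self-scaling of $q$, defined by $a_q(x)\int e^{-c(x,y)/\varepsilon}a_q(y)\,dq(y)=1$, and let $w_q=1/a_q$. Set

$$Z=\int a_p^{1-\tau}dp,\qquad\tilde p=\frac{a_p^{1-\tau}p}{Z},\qquad\mathcal R_p(q)=\mathcal U(q,\tilde p)-\tfrac12\mathrm{OT}_\varepsilon(q,q)-(\rho+\varepsilon)\log Z.$$

**Proposition 2 (A source-fixed divergence).** *The functional $\mathcal R_p$ is convex on $\mathcal P_c$, its force vanishes at $p$, and*

$$\tfrac\varepsilon2\|w_q-w_p\|^2\le\mathcal R_p(q)\le S_\varepsilon(q,p),$$

*where the norm is that of the reproducing kernel Hilbert space of $e^{-c/\varepsilon}$. In particular, $p$ is the unique minimizer.*

The force is the barycentric projection of the source-fixed plan from $q$ to $\tilde p$, minus that of the balanced self-plan of $q$. Only the data marginal is relaxed. No reverse solve is needed, and the weights of $\tilde p$ cost one symmetric Sinkhorn solve on the data.

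## 5 Conclusion

Debiasing an asymmetric transport cost makes the target stationary but unstable. For the source-fixed energy, all other stationary states are lower-dimensional, and almost every particle system stays a fixed distance from the target. Equal penalties, or the reweighting of Section 4, restore the target as the unique minimizer.

## A Notation

Dividing lengths by $\sqrt\varepsilon$, and dividing energies and $\rho$ by $\varepsilon$, reduces every statement to $\varepsilon=1$. We assume this below, so $\lambda=1+\rho$.

Let $k=e^{-c}$ and $K\mu=\int k(\cdot,y)\,d\mu(y)$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. For $F\in\mathcal H$ and finite $\mu$, we have $\langle F,K\mu\rangle=\int F\,d\mu$ and $\sup|F|\le\|F\|$. The functions $e^{-|x|^2/2}x^j/\sqrt{j!}$, $j\in\mathbb N^d$, form an orthonormal basis, and elements of $\mathcal H$ extend to entire functions on $\mathbb C^d$ (Steinwart et al., 2006). By the Fourier transform, $K$ is injective on tempered measures.

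We use three further published results.

- **(F)** For $q\in\mathcal P_c$ there is a positive continuous $a_q$ with $a_qK(a_qq)=1$. Moreover $\mathrm{OT}_1(q,q)=2\int\log a_q\,dq$, and this is concave in $q$ (Feydy et al., 2019). It follows that $w_q=K(a_qq)$ has norm one.
- **(Ł)** A bounded gradient trajectory of a real-analytic function on $\mathbb R^N$ converges to a critical point (Łojasiewicz, 1984).
- **(S)** Let $g:\mathbb R^N\to\mathbb R^N$ be $C^1$ with $Dg$ everywhere invertible. The points whose iterates converge to a fixed point where $Dg$ has spectral radius greater than one form a null set (Lee et al., 2019).

## B Related Work

**Sinkhorn divergences.** Positivity is due to Feydy et al. (2019) in the balanced case and to Séjourné et al. (2019) for equal penalties. The sufficiency half of Theorem 1 and the lower bound in Proposition 2 adapt their device of testing with self-potentials. Scaling equations and their contraction properties go back to Chizat et al. (2018). Lavenant et al. (2024) express the balanced Hessian in the kernel space, and Carlier et al. (2024) prove smoothness along displacements. Lemma 1 is an asymmetric counterpart of these results.

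**Sinkhorn flows.** For balanced transport, Hardion and Lacombe (2026) prove convergence between Gaussians from nonsingular starts. Feng (2026) bounds the long-time squared Wasserstein error from a density by $O(\varepsilon d)$. Jeon et al. (2026) study drifting with equal KL penalties. In each case the target minimizes the energy. For the source-fixed flow, the obstruction previously known to us is the stationary Dirac mass of Shen et al. (2026), which requires a symmetric target and a degenerate start.

**Analyticity.** It is classical that the Fock space, which is equivalent to $\mathcal H$, has no nonconstant multipliers (see Zhu, 2012, for this space). Lemma 2 carries that argument to subspaces of finite codimension. Deducing discreteness of an optimizer from analyticity of its potential is a standard idea in information theory (Smith, 1971; Rose, 1994).

## C Proofs

### C.1 Scalings and the Second Variation

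For $\varphi_i\ne\iota$, let $r_i(s)$ solve $\log r+\rho\varphi_i'(r)=\log s$. This defines an increasing $C^1$ bijection of $(0,\infty)$ that fixes $1$. For $\varphi_i=\iota$, put $r_i\equiv1$. Define

$$A_i(s)=r_i(s)/s,\qquad\psi_i(s)=\min_{r\ge0}\{\rho\varphi_i(r)+r\log(r/s)-r\}.$$

The minimum is attained at $r_i(s)$, and $\psi_i'=-A_i$. The elasticity $e_i=-sA_i'/A_i$ equals $1$ for $\iota$. Otherwise,

$$\log A_i=-\rho\varphi_i'(r_i),\qquad e_i=\frac{\rho r_i\varphi_i''(r_i)}{1+\rho r_i\varphi_i''(r_i)}\in[0,1).$$

A *curve* $\alpha_s$ is either a linear mixture or a displacement $(\mathrm{id}+s\xi)_\#\alpha$. We write $\dot\alpha(F)=\frac d{ds}\int F\,d\alpha_s$. The element of $\mathcal H$ representing $F\mapsto\dot\alpha(aF)$ is denoted $K(a\dot\alpha)$.

**Lemma 1 (Scalings).** *Let $(\varphi_1,\varphi_2)\ne(\iota,\iota)$ and $\alpha,\beta\in\mathcal P_c$. The system*

$$u=K(a\alpha),\qquad v=K(b\beta),\qquad a=A_1(v),\qquad b=A_2(u)\tag{4}$$

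*has a unique positive continuous solution, and $\pi=k\,(a\alpha)\otimes(b\beta)$ is optimal. For any positive continuous $\tilde u,\tilde v$,*

$$\mathcal U(\alpha,\beta)\ge\int(\psi_1+r_1)(\tilde v)\,d\alpha+\int(\psi_2+r_2)(\tilde u)\,d\beta-\big\langle K(A_1(\tilde v)\alpha),K(A_2(\tilde u)\beta)\big\rangle+1,\tag{5}$$

*with equality at $(u,v)$. The first variations of $\mathcal U$ are $\psi_1(v)$ and $\psi_2(u)$. Along curves, $\mathcal U$ is $C^2$ and*

$$\partial_s\partial_t\,\mathcal U(\alpha_s,\beta_t)=-\langle K(a\dot\alpha),MK(b\dot\beta)\rangle,\tag{6}$$

*where $M$ depends only on the two measures and $M-I$ is compact on $\mathcal H$.*

*Proof.* **Existence.** Exchanging the arguments if necessary, assume $\varphi_2\ne\iota$. Let $\Omega$ be a ball containing both supports in its interior, and let $k_*=\min_{\Omega^2}k$. The map

$$\mathcal Tv=K\big(A_2(K(A_1(v)\alpha))\beta\big)$$

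preserves order on $C(\Omega)$. For large constants $s$, we have $\mathcal Ts\le s\,r_2(k_*/s)/k_*\le s$. For small ones, $\mathcal Ts\ge k_*s\,r_2(1/s)\ge s$. Thus $\mathcal T$ preserves $\{1/L\le v\le L\}$ for every large $L$. On this set it is a strict contraction for the metric $\|\log v-\log v'\|_\infty$, because $e_1\le1$ and $e_2$ is bounded away from $1$ on compact sets. This gives existence and uniqueness.

**Duality.** Put $\tilde a=A_1(\tilde v)$ and $\tilde b=A_2(\tilde u)$. For any plan $\pi$, nonnegativity of $\mathrm{KL}(\pi\|k\,\tilde a\alpha\otimes\tilde b\beta)$ gives

$$\int c\,d\pi+\mathrm{KL}(\pi\|\alpha\otimes\beta)\ge\int\log\tilde a\,d\pi_1+\int\log\tilde b\,d\pi_2-\langle K(\tilde a\alpha),K(\tilde b\beta)\rangle+1.$$

Also $\rho\varphi_i(r)+r\log A_i(s)\ge(\psi_i+r_i)(s)$, with equality at $r=r_i(s)$. Together these give (5), with equality for the solution of (4) and its plan. Hence

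$$\mathcal U(\alpha,\beta)=\int\psi_1(v)\,d\alpha+\int\psi_2(u)\,d\beta+\langle u,v\rangle+1.\tag{7}$$

**Derivatives.** The linearization of (4) in $\mathcal H^2$ is

$$\dot u+C_1\dot v=K(a\dot\alpha),\qquad\dot v+C_2\dot u=K(b\dot\beta),$$

where $C_1F=K(e_1(v)\,a\,(F/v)\,\alpha)$ and $C_2F=K(e_2(u)\,b\,(F/u)\,\beta)$. These operators are integrals of rank-one operators, so they are compact. For some $\vartheta<1$,

$$\sup_\Omega|C_2C_1F/v|\le\vartheta\sup_\Omega|F/v|.$$

Thus $I-C_2C_1$ is injective, and by the Fredholm alternative it has an inverse $M$ with $M-I$ compact. The implicit function theorem makes $(u,v)$ a $C^1$ function along curves.

The right side of (7) is stationary in $(u,v)$, which gives the first variations. Differentiating $\dot\alpha(\psi_1(v))$ in $t$, with $\partial_tv=MK(b\dot\beta)$, gives (6). ∎

The same application of the implicit function theorem allows $\alpha$ and $\beta$ to be pushed forward by continuous maps, viewed as parameters in the supremum norm. If each penalty is $\iota$ or analytic, the dependence on these maps is real-analytic.

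Now let $a,b,M$ belong to the pair $(p,p)$, and put $Q(f,g)=\langle f,Mg\rangle$ on $\mathcal H^2$. For a curve $q_t$ starting at $p$, integrating (6) over $[0,t]^2$ gives

$$\mathcal E_p(q_t)=\tfrac12t^2\,Q\big(K(a\dot q),K(b\dot q)\big)+o(t^2).\tag{8}$$

### C.2 Rigidity

The *index* of a quadratic form is the supremum of the dimensions of its negative definite subspaces.

**Lemma 2 (Rigidity).** *Let $S$ be thick, let $a,b>0$ on $S$, and let $M-I$ be compact. Put $\theta=a/(a+b)$ and*

$$\Gamma=\{(F,G)\in\mathcal H^2:aF+bG=0\text{ on }S\}^\perp.$$

*If $Q$ has finite index on $\Gamma$, then $(P_2\theta-P_1)F=0$ on $S$ for some nonzero $F\in\mathcal H$ and polynomials $P_1$ and $P_2\ne0$. If $d\ge2$, both polynomials can be taken constant.*

*Proof.* **Step 1: a multiplier.** There is a closed subspace $\Gamma_1\subset\Gamma$ of finite codimension on which $Q(f,g)\ge0$ and $\|(M-I)g\|\le\frac12\|g\|$. On this subspace $\langle f,g\rangle\ge-\frac12\|f\|\|g\|$, so

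$$\|f+g\|^2\ge\|f\|^2-\|f\|\|g\|+\|g\|^2\ge\tfrac34\|f\|^2.$$

The map $f+g\mapsto f$ therefore extends to an operator on $\mathcal H$ of norm at most $2$. Let $T$ be its adjoint. Then $(TF-F,TF)\perp\Gamma_1$ for every $F$.

For $F$ in a closed subspace $\mathcal H_0$ of finite codimension, this pair is orthogonal to all of $\Gamma$. This says that

$$TF=\theta F\quad\text{on }S,\qquad F\in\mathcal H_0.$$

For $F,G\in\mathcal H_0$, the entire function $G\,TF-F\,TG$ vanishes on the thick set $S$, and hence on $\mathbb C^d$.

**Step 2: a bound at infinity.** Complexify $\mathcal H$, $\mathcal H_0$ and $T$, and let $k_z$ represent evaluation at $z\in\mathbb C^d$. Then $\|k_z\|=e^{|\operatorname{Im}z|^2}$, and for real $y$,

$$|\langle k_y,k_z\rangle|/\|k_z\|=e^{-|z-y|^2/2}.$$

Thus $k_z/\|k_z\|$ tends weakly to zero as $|z|\to\infty$. Since $\mathcal H_0$ has finite codimension, the projection $F_z$ of $k_z$ onto $\mathcal H_0$ satisfies $\|F_z\|\ge\frac12\|k_z\|$ outside a ball. Also $F_z(z)=\|F_z\|^2$.

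By Step 1, the quotients $TF/F$ therefore define one holomorphic function $\Theta$ outside this ball, and

$$|\Theta(z)|=\frac{|TF_z(z)|}{\|F_z\|^2}\le\frac{2\|k_z\|}{\|F_z\|}\le4.$$

If $d\ge2$, the theorems of Hartogs and Liouville make $\Theta$ constant. If $d=1$, the quotient $TF/F$ is meromorphic on $\mathbb C$ and bounded near infinity, so it is rational. Write it as $P_1/P_2$ and restrict $P_2\,TF=P_1F$ to $S$. ∎

### C.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The case $(\iota,\iota)$ is the positivity theorem of Feydy et al. (2019), so we exclude it.

**Sufficiency.** If the penalties agree on $(0,1]$, neither is $\iota$, and $r_i,A_i,\psi_i$ do not depend on $i$ on that interval. Solve (4) for the measures $(q,q)$ and the penalties $(\varphi_1,\varphi_1)$. By uniqueness, $u=v=:u_q$. We have

$$\|u_q\|^2=\int r_1(u_q)\,dq\le r_1(\|u_q\|).$$

Since $r_1(s)\le s$ for $s\ge1$, it follows that $u_q\le\|u_q\|\le1$. Hence $(u_q,u_q)$ also solves (4) for $(\varphi_1,\varphi_2)$.

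Put $J(q)=\int(\psi_1+r_1)(u_q)\,dq$. By (5),

$$\mathcal U(q,p)\ge J(q)+J(p)-\langle u_q,u_p\rangle+1,$$

with equality when $q=p$. Therefore $\mathcal E_p(q)\ge\frac12\|u_q-u_p\|^2$. If $u_q=u_p$, injectivity of $K$ gives $q=p$.

**Necessity.** Assume the energy is nonnegative. Let $S=B_L$ and $p=(1-\eta)\delta_0+\eta\,\mathrm{Unif}(S)$, with $0<\eta<1$. By (8), $Q\ge0$ on the pairs $(K(ahp),K(bhp))$ with $h$ bounded and $\int h\,dp=0$.

The orthogonal complement of these pairs consists of the $(F,G)$ for which $aF+bG$ is constant on $S$. Their closure thus has codimension at most one in $\Gamma$, and Lemma 2 applies. Zeros of a nonzero analytic function are nowhere dense, so by continuity $a/b$ is constant on $S$.

Let $\eta\to0$. Both $u$ and $v$ tend to $e^{-|x|^2/2}$, the solution for $\delta_0$. Hence $(A_1/A_2)(e^{-|x|^2/2})$ is constant on $B_L$, and its value at the origin is $1$. Since $L$ is arbitrary, $r_1=r_2$ on $(0,1]$. One of these maps is a bijection of $(0,1]$, so neither penalty is $\iota$. Comparing inverses gives $\varphi_1'=\varphi_2'$ on $(0,1]$. ∎

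*Proof of Theorem 2.* Let $S=\operatorname{supp}p$. The scalings $a,b$ are real-analytic on $\mathbb R^d$.

A pair $(F,G)$ is orthogonal to all the pairs in (8) arising from displacements exactly when $\nabla(aF+bG)=0$ on $S$. By thickness, this means that $aF+bG$ is constant on $\mathbb R^d$. Likewise $\Gamma^\perp$ consists of the pairs with $aF+bG\equiv0$. The displacement pairs are therefore dense in a subspace of $\Gamma$ of codimension at most one.

Suppose that the form in the theorem has finite index. By continuity, $Q$ then has finite index on $\Gamma$. Lemma 2 and thickness show that $b/a$ is a rational function on $\mathbb R^d$, and a constant if $d\ge2$.

For $(\iota,\mathrm{KL})$ we have $a=1/v$ and $b=u^{-\tau}$. Compactness of $S$ gives $u,v=\exp(-|x|^2/2+O(|x|))$ at infinity. Hence

$$b/a=\exp\big(-(1-\tau)|x|^2/2+O(|x|)\big),$$

which is not rational.

In the second case, $b=\omega a$ for a constant $\omega$. Then (4) gives $v=\omega u$, and $r_1(v)=av=bu=r_2(u)$. At least one penalty is not $\iota$, so this common function tends to zero at infinity. It follows that neither penalty is $\iota$, and that $\rho(\varphi_1'-\varphi_2')=\log\omega$ on an interval. Analyticity and the normalization at $1$ give $\varphi_1=\varphi_2$, a contradiction. ∎

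### C.4 Proofs of Theorem 5 and Proposition 2

The penalties are $(\iota,\mathrm{KL})$ for the rest of the paper.

**Lemma 3 (Self-cost).** *For $q\in\mathcal P_c$ and $0\le t<1$,*

$$\mathcal U(q,q)\le(1-t)\operatorname{Var}(q)-\tfrac d2\log(1-t^2).$$

*Proof.* Translate so that $m_q=0$, and let $g=e^{-(1-t)|x|^2/2}$. Expanding $e^{t|x|^2/2}$ and using the basis of Appendix A gives $\|g\|^2=(1-t^2)^{-d/2}$. By Jensen's inequality and (F),

$$\int\log(a_qg)\,dq\le\log\langle g,w_q\rangle\le\log\|g\|.$$

Now use $\mathcal U(q,q)\le\mathrm{OT}_1(q,q)=2\int\log a_q\,dq$. ∎

*Proof of Theorem 5.* Translate so that $m_p=0$.

**Upper bound.** Choose a vector $m$ with $|m|^2=\kappa d/2$, and put $\eta=\lambda/(\kappa d)$. Let $\sigma$ be uniform on the sphere with center $m$ and radius $\sqrt{2d/3}$. Take

$$q=\eta\,\delta_{-m}+(1-\eta)\sigma.$$

The plans $q\otimes p$ and $p\otimes\delta_{-m}$ give

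$$\mathcal U(q,p)+\mathcal U(p,q)\le\frac{\kappa d}2+\frac{(1-\eta)d}3+\operatorname{Var}(p)+\lambda\log\frac1\eta.\tag{9}$$

Dropping the marginal penalty and using the Gibbs variational principle gives $\mathcal U(q,q)\ge-\int\log Kq\,dq$. Moreover $Kq\le\max\{k(\cdot,-m),K\sigma\}\le1$. For $x$ on the sphere,

$$K\sigma(x)=e^{-2d/3}c_d\int_{-1}^1e^{2dt/3}(1-t^2)^{(d-3)/2}dt,$$

where the normalizing constant satisfies $c_d\le\sqrt{d/(2\pi)}$. The maximum of $2t/3+\frac12\log(1-t^2)$ is $1/3-\kappa$, attained at $t=1/2$. The hypothesis forces $d>3$, so the integral is at most $e^{(d-3)(1/3-\kappa)}\sinh2$. Consequently

$$-\log K\sigma(x)\ge d/3+\kappa d-\tfrac12\log d.$$

Also $-\log k(x,-m)=d/3+\kappa d+2m\cdot(x-m)$. The negative part of the last term has $\sigma$-mean at most $\sqrt{\kappa d/3}$. Thus

$$\mathcal U(q,q)\ge(1-\eta)(d/3+\kappa d)-\tfrac12\log d-\sqrt{\kappa d/3}.$$

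Subtracting from (9) and using $\mathcal U(p,p)\ge0$ proves (a). In the setting of (b), it gives $\inf\mathcal E_p\le-\kappa d/4+o(d)$.

**Lower bound.** Let $\operatorname{supp}p\subset B_R$ with $R^2=o(d)$, and suppose $\mathcal E_p(q)\le0$. Let $\nu$ be the second marginal of the optimal plan for $(p,q)$. Put $D=M_2(q)^{1/2}$, $D'=M_2(\nu)^{1/2}$ and $h=\lambda\mathrm{KL}(\nu\|q)$. Then

$$\mathcal U(q,p)\ge\tfrac12D^2-RD,\qquad\mathcal U(p,q)\ge\tfrac12D'^2-RD'+h,\qquad\mathcal U(p,p)\le R^2.$$

Write $\Delta=R(D+D'+R)$. Testing $\mathcal U(q,q)$ with the plan $q\otimes\nu$ gives

$$2\mathcal E_p(q)\ge m_q\cdot m_\nu-\Delta.\tag{10}$$

Using Lemma 3 instead, with $s=\operatorname{Var}(q)/d$, gives

$$2\mathcal E_p(q)\ge\tfrac12|m_q|^2+\tfrac12D'^2+d\,G(s)-\Delta,\qquad G(s)=\max_{0\le t<1}\big[(t-\tfrac12)s+\tfrac12\log(1-t^2)\big].\tag{11}$$

Taking $t=3/4$ shows $G(s)\ge s/4-1$. Hence $D,D'=O(\sqrt d)$ and $\Delta=o(d)$. Taking $t=1/2$ shows that the convex function $G$ is at least $-\kappa$, with equality only at $s=2/3$. Adding (10) and (11),

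$$4\mathcal E_p(q)\ge\tfrac12|m_q+m_\nu|^2+d\,G(s)-o(d)\ge-\kappa d-o(d).$$

This matches the upper bound. For a near-minimizer it forces $s\to2/3$ and $|m_q+m_\nu|^2=o(d)$. Then (10) gives $|m_q|^2\ge\kappa d/2-o(d)$, and (11) gives $|m_q|^2\le\kappa d/2+o(d)$. ∎

*Proof of Proposition 2.* Admissible plans have mass one, and $\lambda(1-\tau)=1$. Substituting $\tilde p$ into (1) and using (F) therefore gives

$$\mathcal R_p(q)=\min_{\pi_1=q}\Big\{\int\log\frac{d\pi}{d\zeta}\,d\pi+\rho\,\mathrm{KL}(\pi_2\|p)\Big\},\qquad\zeta=k\,(a_qq)\otimes(a_pp).$$

Restricting to $\pi_2=p$ gives $S_1(q,p)$. The mass of $\zeta$ is $\langle w_q,w_p\rangle$, so Jensen's inequality yields

$$\mathcal R_p(q)\ge-\log\langle w_q,w_p\rangle\ge1-\langle w_q,w_p\rangle=\tfrac12\|w_q-w_p\|^2.$$

If $w_q=w_p$, then $a_q=a_p$ and $q=p$. By (5), $\mathcal U(\cdot,\tilde p)$ is a supremum of affine functions, so (F) gives convexity. Finally, $(u,v)=(Z^{\lambda}w_p,Z^{-\lambda}w_p)$ solves (4) for $(p,\tilde p)$. The force $\nabla\log v-\nabla\log w_q$ thus vanishes at $q=p$. ∎

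## D Long-Time Behavior

For source-fixed transport, Lemma 1 reads

$$u=K(\alpha/v),\qquad v=K(u^{-\tau}\beta),\qquad\int u^{1-\tau}d\beta=1,\qquad\mathcal U(\alpha,\beta)=-\int\log v\,d\alpha.\tag{12}$$

With subscripts indicating the pair of measures,

$$2\Phi_q=\log\frac{v_{qq}}{v_{qp}}+\lambda\big(u_{qq}^{1-\tau}-u_{pq}^{1-\tau}\big).\tag{13}$$

If $p$ is supported in $B_R$, then $\mathcal U(q,p)\ge\frac14M_2(q)-\frac12R^2$. Lemma 3 with $t=7/8$ gives

$$2\mathcal E_p(q)\ge\tfrac18M_2(q)-C(R,d).\tag{14}$$

Supports might grow without bound along the flow, so we need identifiability for limits of potentials.

**Lemma 4 (Limits of potentials).** *Let $p_n\to p$ weakly, with all supports in $B_R$. Let $q_n\in\mathcal P_c$ have bounded second moments and converge weakly to $q$. Let $\Phi_n$ be the potential (13) of $(q_n,p_n)$.*

*(a) Along a subsequence, $\Phi_n$ converges to a real-analytic $\Phi$, uniformly on a complex neighborhood of each compact subset of $\mathbb R^d$.*

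*(b) If $\Phi$ is constant, then $q=p$.*

*(c) If $q\in\mathcal P_c$, the four scalings in (13), and $v_{p_nq_n}$, converge locally uniformly to those of $(q,p)$ along the full sequence. Moreover $\liminf\mathcal E_{p_n}(q_n)\ge\mathcal E_p(q)$.*

*Proof.* We use the following consequence of the Gaussian decay of $k$. Suppose positive measures $\mu_n$ have uniformly bounded mass on unit cubes. Then a subsequence converges vaguely to some $\mu$, and $K\mu_n\to K\mu$ locally uniformly on $\mathbb C^d$, with

$$|K\mu(z)|\le Ce^{|\operatorname{Im}z|^2/2}.\tag{15}$$

**Step 1: the pair $(q_n,q_n)$.** On a unit cube $I$ we have $Kq_n\ge e^{-d/2}q_n(I)$. Thus $q_n/Kq_n$ has mass at most $e^{d/2}$ on each unit cube, and $K(q_n/Kq_n)\le C_d$.

Let $\bar u,\bar v$ be the suprema of the two scalings. By (12), $v_n\ge\bar u^{-\tau}Kq_n$ and $u_n\ge Kq_n/\bar v$. Since $Kq_n\le1$,

$$q_n/v_n\le\bar u^\tau q_n/Kq_n,\qquad u_n^{-\tau}q_n\le\bar v^\tau q_n/Kq_n.$$

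Applying $K$ gives $\bar u,\bar v\le C_d^{\lambda}$. Both measures therefore have uniformly bounded mass on unit cubes. Subsequential limits $u_{qq},v_{qq}$ are positive on $\mathbb R^d$ and satisfy the first two equations of (12).

**Step 2: the pair $(p_n,q_n)$.** If $\ell_n$ is the mass of $p_n/v_n$, then

$$\ell_ne^{-(|y|+R)^2/2}\le u_n(y)\le\ell_n.$$

The identity $\int u_n^{1-\tau}dq_n=1$ and Jensen's inequality give $1\le\ell_n\le C$. A subsequence of $u_n$ thus converges to a positive $u_{pq}$ satisfying (15).

Since $\tau<1$, the function $k(x,y)u_n(y)^{-\tau}$ tends to zero as $|y|\to\infty$, uniformly in $n$ and in bounded $x$. Hence $v_n$ also converges locally uniformly, and the limits satisfy the first two equations of (12).

**Step 3: the pair $(q_n,p_n)$.** The same two-sided estimate holds for $v_n$, with $\ell_n$ now the mass of $u_n^{-\tau}p_n$. Since $0\le-\int\log v_n\,dq_n=\mathcal U(q_n,p_n)\le C$, this mass is bounded above and away from zero. Pass to a weak limit $\mu\ne0$ of $u_n^{-\tau}p_n$. Put $v_{qp}=K\mu$ and $u_{qp}=K(q/v_{qp})\in(0,\infty]$.

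For a continuous cutoff $0\le\chi\le1$ of compact support, $u_n\ge K(\chi q_n/v_n)$, and the right side converges uniformly on $B_R$. Letting $n\to\infty$ and then $\chi\uparrow1$ gives

$$\mu\le u_{qp}^{-\tau}p,\qquad\int u_{qp}^{1-\tau}dp\le1.$$

Tonelli's theorem gives $\int u_{qp}\,d\mu=\int(K\mu/v_{qp})\,dq=1$. Hence $\mu=u_{qp}^{-\tau}p$.

The four limit functions in (13) are positive on $\mathbb R^d$, so Steps 1–3 prove (a).

**Step 4: identifiability.** Suppose $\Phi$ is constant. Restrict the four functions to the complexification of a real line. Continue (13) analytically along paths avoiding their zeros, and take real parts. Away from those zeros,

$$\Big|\log\Big|\frac{v_{qq}}{v_{qp}}\Big|\Big|\le C+\lambda\big(|u_{qq}|^{1-\tau}+|u_{pq}|^{1-\tau}\big).$$

The right side is locally bounded on $\mathbb C$, so $v_{qq}$ and $v_{qp}$ have the same zeros with the same multiplicities. By (15) and Hadamard's factorization theorem, their ratio is the exponential of a polynomial. On the real line the ratio is positive and its logarithm is bounded. The ratio is therefore constant.

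Since the line was arbitrary, $v_{qq}=\omega v_{qp}$ on $\mathbb R^d$ for a constant $\omega>0$. Injectivity of $K$ gives $u_{qq}^{-\tau}q=\omega u_{qp}^{-\tau}p$. Also $u_{qp}=K(q/v_{qp})=\omega u_{qq}$. Hence $q=\omega^{1-\tau}p$, and so $q=p$.

**Step 5: compactly supported limits.** Uniqueness in Lemma 1 identifies all subsequential limits. For the energies, use the last identity in (12). The costs of $(p_n,p_n)$ and $(p_n,q_n)$ converge. The cost of $(q_n,p_n)$ is lower semicontinuous, because $-\log v_n$ is bounded below.

For $(q_n,q_n)$, Step 1 gives $|\log v_n|\le C+\log(1/q_n(I_j))$ on the lattice cube $I_j$, $j\in\mathbb Z^d$. The inequality $s\log(1/s)\le s|j|+e^{-|j|}$ and the moment bound make the contribution of distant cubes uniformly small. This cost therefore converges too. ∎

*Proof of Proposition 1.* Apply Lemma 4(b) to constant sequences. If $q\ne p$ is stationary, the nonzero analytic function $|\nabla\Phi_q|^2$ vanishes on its support. ∎

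*Proof of Theorem 3.* **(a)** By the remark after Lemma 1, equation (3) is a smooth ODE in $C(\operatorname{supp}q_0;\mathbb R^d)$. Along it,

$$\frac d{dt}\mathcal E_p(q_t)=-\mathcal D(q_t),\qquad\mathcal D(q)=\int|\nabla\Phi_q|^2dq.$$

By (14), second moments are bounded. The estimates in Steps 1 and 2 of Lemma 4 then bound $u_{qq}$ and $u_{pq}$ uniformly in time. The logarithmic gradient of each scaling at $x$ is a barycenter of points in the supports, minus $x$. Thus $\|\dot X_t\|_\infty\le C(1+\|X_t\|_\infty)$, and the solution is global.

Suppose $q_{t_n}\to q$ with $t_n\to\infty$. Since $\mathcal D(q_t)$ is integrable in time, there are $s_n\in[t_n,t_n+1]$ with $\mathcal D(q_{s_n})\to0$. Moreover

$$\mathcal W_2^2(q_{s_n},q_{t_n})\le\int_{t_n}^{t_n+1}\mathcal D(q_t)\,dt\to0.$$

Apply Lemma 4 to $q_{s_n}$. The limit potential satisfies $\nabla\Phi=0$ on $\operatorname{supp}q$, so either $q=p$ or $q$ is thin.

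**(b)** If $p$ were a limit point, Lemma 4(c) would give $0\le\mathcal E_p(q_0)$. So all limit points are thin. A thick measure is not absolutely continuous with respect to a thin one, and a measure with a density is singular to every thin one. Tightness and weak lower semicontinuity of KL and TV give the two limits.

**(c)** Choose $\xi$ by Theorem 2 and use (8). Lemma 4(c) and (12) show that $\mathcal E_p$ is weakly continuous among measures on a fixed ball. ∎

For Theorem 4, the instability of $p$ must persist at nearby states. Fix $\xi\in C_c^\infty$, and write $\alpha^t=(\mathrm{id}+t\xi)_\#\alpha$.

**Lemma 5 (Persistence of negative curvature).** *In Lemma 4, suppose $q=p$. Then*

$$\limsup_n\frac{d^2}{dt^2}\Big|_{t=0}\mathcal E_{p_n}(q_n^t)\le\frac{d^2}{dt^2}\Big|_{t=0}\mathcal E_p(p^t).$$

*Proof.* **Cross terms.** Let $h_n(t)$ be $\mathcal U(q_n^t,p_n)$ or $\mathcal U(p_n,q_n^t)$, and let $h$ be the corresponding function for $p$. Pull the problem back to the undisplaced measures $\alpha,\beta$, with a cost $c_t$. One variable lies in $B_R$ and $\xi$ has compact support. The $t$-derivatives of $c_t$ are therefore bounded uniformly in $n$ and $|t|\le1$.

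By (12), $h_n(t)=\int f_t\,d\alpha$, where $f_t$ is the fixed point of

$$f\mapsto-\log\int e^{-c_t(\cdot,y)}\Big(\int e^{f(x)-c_t(x,y)}d\alpha(x)\Big)^{-\tau}d\beta(y).$$

In the supremum norm, the derivative of this map in $f$ has norm $\tau<1$. Its derivatives in $(f,t)$ of orders one to three are uniformly bounded, because derivatives of a log-integral-exp are cumulants of bounded functions. Differentiating the fixed-point equation three times gives $|h_n'''|\le C$ on $[-1,1]$.

Lemmas 1 and 4 give $h_n'(t)\to h'(t)$ for each $t$. Comparing second derivatives with difference quotients now yields $h_n''(0)\to h''(0)$.

**Self term.** Let $c_t(x,y)=c(x+t\xi(x),y+t\xi(y))$, with derivatives $\dot c,\ddot c$ at $t=0$. Let $a_n,b_n,\pi_n$ be the scalings and plan of $(q_n,q_n)$. For $f,g\in C_c(\mathbb R^d)$ and small $t$, inequality (5) gives

$$\mathcal U(q_n^t,q_n^t)\ge\int(\log a_n+tf)\,dq_n+\rho\int\big(1-(b_ne^{tg})^{-1/\rho}\big)dq_n-\int e^{tf(x)+tg(y)+c-c_t}d\pi_n+1.$$

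Equality holds at $t=0$, and $b_n^{-1/\rho}q_n$ is the second marginal of $\pi_n$. Hence

$$\frac{d^2}{dt^2}\Big|_{t=0}\mathcal U(q_n^t,q_n^t)\ge\int\Big[\ddot c-\big(f(x)+g(y)-\dot c\big)^2-\frac{g(y)^2}\rho\Big]d\pi_n.\tag{16}$$

On $\operatorname{supp}p$, choose $f,g$ to be the $t$-derivatives at zero of the pulled-back functions $\log a,\log b$ for $(p^t,p^t)$. The test potentials then differ from the maximizers by $O(t^2)$, so the duality gap for $p$ is $O(t^4)$. Thus (16) is an equality with $p$ in place of $q_n$.

The integrand in (16) grows at most quadratically, and vanishes unless $x$ or $y$ lies in a fixed compact set. By Step 1 of Lemma 4, the two factors of $\pi_n=k\,(a_nq_n)\otimes(b_nq_n)$ converge vaguely and have bounded mass on unit cubes. The right side of (16) therefore converges to its value for $p$. The self term enters (2) with a minus sign, which proves the lemma. ∎

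*Proof of Theorem 4.* **Step 1: moments of stationary states.** Let $q\in\mathcal P_c$ be stationary for a target $p'$ on $B_R$. Integrating $-2x\cdot\nabla\Phi_q$ against $q$ gives

$$0=\int x\cdot(y-x)\,d\pi_{qp'}+\int y\cdot(x-y)\,d\pi_{p'q}+\int|x-y|^2d\pi_{qq}.$$

The right side is at most $R\sqrt{M_2(q)}-M_2(q)+R^2/4+2\,\mathcal U(q,q)$. Lemma 3 with $t=7/8$ gives $M_2(q)\le C(R,d)$.

**Step 2: nearby stationary states are saddles.** Choose $\xi$ with negative second variation at $p$, by Theorem 2. By Step 1 and Lemma 5, there is $\delta>0$ with the following property. If $\mathcal W_1(p',p)\le\delta$, and $q\in\mathcal P_c$ is stationary for $\mathcal E_{p'}$ with $\mathcal W_1(q,p)<2\delta$, then

$$\frac{d^2}{dt^2}\Big|_{t=0}\mathcal E_{p'}(q^t)<0.$$

Indeed, a sequence of counterexamples with $\delta\to0$ would contradict Lemma 5.

**Step 3: almost every trajectory avoids them.** The function $\mathcal L(x_1,\dots,x_n)=\mathcal E_{p'}(\frac1n\sum_i\delta_{x_i})$ is real-analytic, and it is coercive by (14). The particle flow is $\dot x=-n\nabla\mathcal L$. By (Ł), every trajectory converges to a critical point.

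The time-one map has invertible derivative everywhere, equal to $\exp(-n\nabla^2\mathcal L)$ at critical points. By Step 2 and (S), the initial configurations whose limit satisfies $\mathcal W_1(q_\infty,p)<2\delta$ form a null set.

**Step 4: uniformity.** Take any sequence of the remaining limit states $q_j$, with targets $p_j$ and arbitrary particle numbers. By Step 1, along a subsequence $q_j\to q_*$ and $p_j\to p_*$ in $\mathcal W_1$. Then $\mathcal W_1(q_*,p_*)\ge\delta$. By Lemma 4, the potentials converge along a further subsequence to a nonconstant analytic $\Phi$.

Let $r_j\to0$ and $\eta>0$. For large $j$, the $r_j$-neighborhood of $\operatorname{supp}q_j\cap B_L$ lies in

$$\{x\in B_{L+1}:|\nabla\Phi(x)|\le\eta\}.$$

The volume of this set tends to zero with $\eta$. If $d=1$, Hurwitz's theorem bounds the number of zeros of $\Phi_j'$ in $[-L,L]$ along the subsequence. Since the original sequence was arbitrary, (a) and (b) follow. ∎

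## E Limitations

The results concern exact transport, continuous time and unconstrained particles. They do not cover mini-batch noise, finitely many Sinkhorn iterations, network constraints or the forward-only field, and they do not contradict the reported image quality of UOT-GF.

The constants in Theorem 4 come from compactness, and $\delta$ may be very small when $\tau$ is near one. The almost-everywhere statement is proved for particle systems. For densities we prove collapse on an open set accumulating at the target, and leave generic densities open. Theorem 5 describes global minimizers without claiming that training reaches them. The divergence of Section 4 has not been tested experimentally, and its convexity along mixtures does not by itself imply convergence of its Wasserstein flow.
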